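\documentclass[12pt,a4paper]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.7cm]{geometry}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{Th}{Theorem}[section]
\newtheorem{Lemma}[Th]{Lemma}
\theoremstyle{definition}
\newtheorem{Rem}[Th]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathcal E}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm i}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[The Gradient Mapping Moves the Phase Transition]{The Gradient Mapping Moves the Phase Transition between NAG-SC and Heavy Ball Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Multiplying the gradient correction term of Nesterov's method (NAG-SC) by $\beta\in[0,1]$ gives a family of algorithms that ends in the heavy ball method. On a smooth strongly convex function this family accelerates whenever $\beta>1/2$, so half of the correction appears to be unnecessary. We ask where the phase transition lies when the \textit{gradient mapping} is used to minimize a maximum of such functions over a convex set. We prove that it moves to $\beta_c=(1+sL)/2$, where $s\le 1/L$ is the step size. For $\beta\ge\beta_c$ the method keeps Nesterov's rate, and for $\beta<\beta_c$ it has periodic orbits on ill-conditioned planar problems. We also find the finite condition number correction, with its sharp constant. In particular, at $s=1/L$ no member of the family other than NAG-SC accelerates. One smooth function and a projection already move the transition: it then lies strictly between $1/2$ and $\beta_c$, at distance $\Theta((sL)^{4/3})$ from $\beta_c$ for small steps.
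\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}
\subsection{Overview}
Let $f:\R^n\to\R$ be $\mu$-strongly convex with $L$-Lipschitz gradient. Given a step size $s>0$ and a number $\beta\in[0,1]$, consider the iteration
\begin{equation}\label{smooth}
x_{k+1}=x_k+\alpha(x_k-x_{k-1})-s\nabla f(x_k)-\alpha\beta s\big(\nabla f(x_k)-\nabla f(x_{k-1})\big)
\end{equation}
with momentum coefficient $\alpha=\frac{1-\sqrt{\mu s}}{1+\sqrt{\mu s}}$. It is Polyak's \textit{heavy ball method} \cite{Pol} when $\beta=0$ and NAG-SC \cite{Nest} when $\beta=1$. The last term is the \textit{gradient correction}, whose role was brought out by the High-Resolution ODEs of Shi, Du, Jordan and Su \cite{HRODE}. Without it the iterates can cycle \cite{LRP,GTD}.

Wu \cite{Wu} studied the family \eqref{smooth} and asked for the critical $\beta$ at which the rate of NAG-SC is lost. By the work of Pasechnyuk-Vilensky and Tak\'a\v{c} \cite{PT}, the answer for large condition numbers is $1/2$, for every fixed $sL\in(0,1]$. So Nesterov's choice $\beta=1$ lies well inside the accelerated phase, and one may wonder what the other half of the correction is for.

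Nesterov's method also solves a more general problem \cite[Section 2.3]{Nest}, namely
\begin{equation}\label{problem}
\min_{x\in Q}F(x),\qquad F=\max\{f_1,\dots,f_m\},
\end{equation}
where $Q$ is convex and the $f_i$ are smooth and strongly convex. One replaces $\nabla f$ by the \textit{gradient mapping} $G$, recalled below, and the classical rate is unchanged. The same substitution in Wu's form of \eqref{smooth} gives what we call the \textit{$\beta$-method},
\begin{equation}\label{method}
\begin{split}
y_{k+1}&=x_k-sG(x_k),\\
y^\beta_{k+1}&=x_k-\beta sG(x_k),\\
x_{k+1}&=y_{k+1}+\alpha\big(y_{k+1}^\beta-y_k^\beta\big).
\end{split}
\end{equation}
Does this substitution also leave the phase transition unchanged? We show that it does not. The critical value now depends on the step size, and at $s=1/L$ the whole of Nesterov's correction is needed.

\subsection{Notation and Basic Setup}
For $0<\mu<L$, we write $\mathcal S^1_{\mu,L}(\R^n)$ for the class of $\mu$-strongly convex functions with $L$-Lipschitz gradient. A \textit{problem} is an instance of \eqref{problem} with $f_i\in\mathcal S^1_{\mu,L}(\R^n)$ and $Q$ nonempty, closed and convex. Its minimizer is $x^*$. Put
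\[
\ell_i(x;u)=f_i(x)+\ip{\nabla f_i(x)}{u-x},\qquad \ell(x;u)=\max_i\ell_i(x;u).
\]
The gradient mapping is defined by
\begin{equation}\label{mapping}
x-sG(x)=\operatorname*{argmin}_{u\in Q}\Big\{\ell(x;u)+\frac1{2s}\|u-x\|^2\Big\}.
\end{equation}
When $m=1$, this point is the projection of $x-s\nabla f_1(x)$ onto $Q$.

An \textit{orbit} is a sequence generated by \eqref{method} from arbitrary $x_0,x_1$. The \textit{standard start} is $x_1=x_0-(1+\alpha)sG(x_0)$. A \textit{cycle} is a periodic orbit along which $y_k$ is not constant.

We always fix $h=sL\in(0,1]$, so small $\mu s$ means large condition number. We say that $\beta$ \textit{accelerates} on a class of problems if there are $c,C>0$, depending only on $h$ and $\beta$, such that for all sufficiently small $\mu s$, every orbit of every problem in the class satisfies
\begin{equation}\label{rate}
F(y_k)-F(x^*)\le\frac Cs\big(\|x_0-x^*\|^2+\|x_1-x^*\|^2\big)\big(1-c\sqrt{\mu s}\big)^{k-1},\qquad k\ge1.
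\end{equation}

\subsection{Statement of the Main Results}
\begin{Th}\label{Main}
Fix $h=sL\in(0,1]$ and let
\[
\beta_c=\frac{1+sL}{2},\qquad
\Delta=\begin{cases}\sqrt{2(1-h)}\,(\mu s)^{1/4}&\text{if }h<1,\\ 4\sqrt{\mu s}&\text{if }h=1.\end{cases}
\]
\begin{enumerate}
\item[(i)] If $\beta_c\le\beta\le1$, then \eqref{rate} holds for all problems and all $\mu<L$, with $c=1$ and an absolute constant $C$.
\item[(ii)] If $0\le\beta<\beta_c$, then for all sufficiently small $\mu s$ there is a problem with $Q=\R^2$ that has a cycle. The period and $m$ do not depend on $\mu$.
\item[(iii)] Let $\eta\in(0,1)$, and let $\mu s$ be sufficiently small in terms of $h$ and $\eta$. If $\beta_c-(1-\eta)\Delta\le\beta\le1$, then \eqref{rate} holds for all problems, with $c,C$ depending only on $\eta$. If $0\le\beta\le\beta_c-(1+\eta)\Delta$, then some problem with $Q=\R^2$ has a cycle.
\end{enumerate}
\end{Th}

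For small steps, almost all of this shift is already caused by a projection.

\begin{Th}\label{Projected}
For each $h\in(0,1]$ there are numbers $\frac12<\beta_-\le\beta_+<\beta_c$ with
\[
\beta_c-9h^{4/3}\le\beta_-\le\beta_+\le\beta_c-\frac{(1-h)h^{4/3}}{4000}
\]
such that the following hold for problems with $m=1$.
\begin{enumerate}
\item[(i)] Every $\beta\in(\beta_+,1]$ accelerates.
\item[(ii)] If $\frac12\le\beta<\beta_-$, then for all sufficiently small $\mu s$ there is a problem with a polytope $Q\subset\R^4$ that has a cycle.
\end{enumerate}
For $h=1$ one can take $\beta_-=3/5$.
\end{Th}

When $\beta\ge1/2$, the failures in both theorems also occur from the standard start, at the cost of one more dimension (Lemma \ref{launch}).

\begin{Rem}[Comparison with the known results]
For $m=1$ and $Q=\R^n$, Wu \cite[Theorem 1.1]{Wu} defines a critical value as the crossing point of two upper bounds, with $s\le1/(4L)$. That value tends to $1$ as $\mu/L\to0$. For these steps, Theorem \ref{Main} gives Nesterov's rate for every $\beta\ge5/8$, on the whole class \eqref{problem}.

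The closest work is \cite{PT}, whose extrapolation parameter is $\tau=\alpha\beta$. For $m=1$ and $Q=\R^n$, it proves acceleration when $\beta>1/2$ and $sL(1+2\beta)<4$, proves divergence when $\beta<1/2$, and resolves the layer around $1/2$. The condition $\beta>1/2$ appeared earlier as a sufficient one for weakly convex functions in \cite[Section 5]{HRODE}. Our cycles with $\beta>1/2$ therefore occur at parameters that accelerate on every smooth unconstrained problem. The case $\beta=1$ of Theorem \ref{Main}(i) is Nesterov's.

We do not determine the exact threshold for $m=1$. Also, there are other ways to insert a projection into \eqref{smooth} when $\beta<1$, and our results concern \eqref{method} only.
\end{Rem}

\section{Derivation of the Phase Space Representation}
Replacing $f_i$ by $sf_i$, we assume from now on that $s=1$ and $f_i\in\mathcal S^1_{\eps^2,h}$. We use the abbreviations
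\[
\eps=\sqrt{\mu s},\qquad\gamma=1-\alpha,\qquad b=1-\beta,\qquad\bar\alpha=\alpha+b\gamma,\qquad\delta=\beta_c-\beta=b-\frac{1-h}2.
\]
Let $g_k=G(x_k)$ and define the velocity $v_k=x_k-y_k^\beta=x_k-x_{k-1}+\beta g_{k-1}$. Then \eqref{method} gives
\begin{equation}\label{phase}
x_{k+1}=x_k+\alpha v_k-(1+\alpha\beta)g_k,\qquad v_{k+1}=\alpha v_k-\bar\alpha g_k,\qquad x_k-y_k=v_k+bg_{k-1}.
\end{equation}
The basic property of $G$ is the following.

\begin{Lemma}[Nesterov {\cite[Section 2.3]{Nest}}]\label{descent}
For $x\in\R^n$, $u\in Q$ and $g=G(x)$,
\[
F(x-g)\le F(u)+\ip{g}{x-u}-\Big(1-\frac h2\Big)\|g\|^2-\frac{\eps^2}2\|x-u\|^2.
\]
\end{Lemma}
\begin{proof}
Let $y=x-g$. Optimality in \eqref{mapping} gives $\ell(x;y)\le\ell(x;u)+\ip{g}{y-u}$. Combine this with
\begin{equation}\label{two}
F(y)\le\ell(x;y)+\frac h2\|g\|^2,\qquad \ell(x;u)+\frac{\eps^2}2\|x-u\|^2\le F(u).\qedhere
\end{equation}
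\end{proof}

Next we record the rotating solutions of the linear relations \eqref{phase}. Identify $\R^2$ with $\mathbb C$. For $z=e^{\ii\theta}$ write
\[
w=1-z^{-1},\qquad \sigma=|w|^2=w+\bar w=2-2\cos\theta .
\]
For $z\neq1$, direct substitution shows that \eqref{phase} is solved by the \textit{wave}
\begin{equation}\label{wave}
g_k=z^k,\qquad x_k=Tz^k,\qquad y_{k+1}=(T-1)z^k,\qquad T=\frac{1+\alpha\beta w}{(1-z)(1-\alpha z^{-1})}.
\end{equation}
A wave is an orbit once we find a problem with $G(x_k)=g_k$ for all $k$.

\section{Existence of Periodic Orbits}
\subsection{A Maximum of Smooth Functions}
As in \cite{GTD}, we take $z$ to be a root of unity. The new feature is that a different function is active at each step. At the other steps, only its linearization has to stay below the active one, and its curvature can be used to push that linearization down. In this subsection $\alpha$ and $\eps$ are treated as independent parameters.

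Let $K\ge6$ and $\theta=2\pi/K$. Given a closed convex set $C_0\ni x_0$, put $C_k=z^kC_0$ and
\[
f_k(u)=\ip{g_k}{u-y_{k+1}}+\frac{\eps^2}2\|u-x_k\|^2+\frac{h-\eps^2}2\dist(u,C_k)^2,\qquad k\in\mathbb Z/K\mathbb Z.
\]
These functions lie in $\mathcal S^1_{\eps^2,h}(\R^2)$ and satisfy $\nabla f_k(x_k)=g_k$ and $\ell_k(x_k;y_{k+1})=0$. Thus $y_{k+1}$ minimizes $\ell_k(x_k;\cdot)+\frac12\|\cdot-x_k\|^2$. It also solves \eqref{mapping} with $Q=\R^2$, provided no other linearization at $x_k$ is positive at $y_{k+1}$. So the wave is an orbit if
\begin{equation}\label{criterion}
\ell_k(x_{k-j};y_{k-j+1})=\bar e_j+(h-\eps^2)d_j\le0,\qquad j=1,\dots,K-1.
\end{equation}
Here, with $\Pi$ denoting projection,
\begin{gather*}
e_j=\ip{g_k}{y_{k-j+1}-y_{k+1}},\qquad
\bar e_j=(1-\eps^2)e_j+\frac{\eps^2}2\|y_{k-j+1}-y_{k+1}\|^2,\\
d_j=\tfrac12\big(\|y_{k-j+1}-\Pi_{C_k}x_{k-j}\|^2-1\big).
\end{gather*}
None of these depends on $k$. The number $d_j$ is the linearization of $\frac12\dist(\cdot,C_k)^2$ at $x_{k-j}$, evaluated at $y_{k-j+1}$. By convexity, $d_j\le0$ whenever $y_{k-j+1}\in C_k$.

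Suppose $\gamma+\eps\le\sigma/2$. From \eqref{phase} we have $v_k=-\bar\alpha g_k/(z-\alpha)$, so $\|v_k\|^2=O(1/\sigma)$ and
\[
\ip{g_k}{v_k}=\frac{\bar\alpha(\sigma/2-\gamma)}{\alpha\sigma+\gamma^2}=\frac12-\frac\gamma\sigma+O\Big(b\gamma+\frac{\gamma^2}\sigma\Big).
\]
Since $y_{k+1}-y_k=v_k+bg_{k-1}-g_k$ and $x_{k+1}-y_{k+1}=\alpha(v_k-\beta g_k)$, we get $\bar e_{\pm1}=e_{\pm1}+O(\eps^2/\sigma)$ and
\begin{align}
\bar e_1-\frac{h-\eps^2}2&=-\delta+\frac{b\sigma}2+\frac\gamma\sigma+O\Big(b\gamma+\frac{\gamma^2+\eps^2}\sigma\Big),\label{e1}\\
e_{-1}+\cos\theta=\ip{g_{k-1}}{x_k-y_k}&=\frac12-\beta-\frac\gamma\sigma+O(\gamma),\label{em1}
\end{align}
with absolute constants.

\begin{Lemma}\label{polygon}
Let $h<1$ and $0\le\beta\le\beta_c$. There are $\sigma_0=\sigma_0(h)>0$ and an absolute $C$ such that the wave is a cycle of some problem whenever
\[
\sigma\le\sigma_0,\qquad\gamma+\eps\le\sigma_0\sigma,\qquad\delta\ge\frac{b\sigma}2+\frac\gamma\sigma+C(\gamma+\eps).
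\]
\end{Lemma}
\begin{proof}
Let $\tau=\max\{0,\ip{g_{k-1}}{x_k-y_k}\}$ and take the half-planes
\[
C_k=\{u:\ip{g_{k-1}}{u-y_k}\le\tau\}\ni x_k.
\]
The sequence $\bar e_j$ has the form $A(1-\cos j\theta)+B\sin j\theta$, whence $\bar e_2=(1+2\cos\theta)\bar e_1+\bar e_{-1}$. By \eqref{e1} and \eqref{em1}, up to errors $O(\sigma_0)$,
\[
e_1\approx\bar e_1\approx\beta-\tfrac12,\qquad\bar e_{-1}\approx-\beta-\tfrac12,\qquad\bar e_2\approx2\beta-2\le h-1,\qquad\tau\approx\max\{0,\tfrac12-\beta\}.
\]
For small $\sigma_0$, therefore, $\bar e_2<0$, $\bar e_{K-1}<0$, $e_1<\cos\theta$ and $\tau<1$. The ratio $\bar e_j/(1-\cos j\theta)=A+B\cot(j\theta/2)$ is monotone for $0<j<K$. Hence $\bar e_j<0$, and so $e_j<0$, for all $2\le j\le K-1$.

Now $\ip{g_{k-1}}{y_{k-j+1}-y_k}=e_{j-1}$. For $3\le j\le K-1$ this shows that $y_{k-j+1}\in C_k$, so $d_j\le0$. For $j=2$, either $e_1\le\tau$ and the same reasoning applies, or $2d_2=(e_1-\tau)^2-\cos^2\theta\le0$. This proves \eqref{criterion} for $j\ge2$.

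Finally, $2d_1=\tau^2-1$. If $\beta\le\frac12+\frac h4$, the left side of \eqref{criterion} for $j=1$ is at most $\frac h4-\frac{3h}8+O(\sigma_0)<0$. Otherwise $\tau=0$, and it equals \eqref{e1}, which is nonpositive by hypothesis.
\end{proof}

Near the parameters of NAG-SC with $s=1/L$, six functions suffice.

\begin{Lemma}\label{hexagon}
There are absolute $b_0\in(0,1)$ and $C>0$ such that the wave with $K=6$ is a cycle of some problem whenever $b,\gamma,\eps,|h-1|\le b_0$ and
\[
\delta\ge\frac b2+\gamma+C(b\gamma+\gamma^2+\eps^2).
\]
\end{Lemma}
\begin{proof}
Here $\sigma=1$. We check \eqref{criterion} at $k=1$, with the quadrant
\[
C_1=\{u:\re u\le\re y_1,\ \im u\ge0\}.
\]
First let $\alpha=\beta=h=1$ and $\eps=0$. Then $y_k=z^k$ and $x_k=z^k+z^{k+1}$, and $x_1=\ii\sqrt3$ is interior to $C_1$. For the lags $j\ge2$ we find
\[
\begin{array}{c|cccc}
j&2&3&4&5\\ \hline
\Pi_{C_1}x_{1-j}&1/2&0&-3/2&x_{-4}\\
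\bar e_j&0&-1&-3/2&-1\\
d_j&-3/8&0&3/8&0
\end{array}
\]
These four inequalities are strict. They persist for nearby parameters, as do $x_1\in C_1$ and $\im y_1>0$. For all such parameters $x_0=y_1+1$ projects onto $y_1$, so $d_1=-\frac12$. The case $j=1$ now follows from \eqref{e1}.
\end{proof}

\subsection{One Smooth Function and a Polytope}
For $m=1$ we need an interpolation theorem.

\begin{Th}[Taylor, Hendrickx and Glineur {\cite[Theorem 4]{THG}}]\label{interp}
Given finitely many triples $(x_k,p_k,\varphi_k)$, there is $f\in\mathcal S^1_{\mu,L}$ with $f(x_k)=\varphi_k$ and $\nabla f(x_k)=p_k$ if and only if, for all $j,k$,
\[
\varphi_j-\varphi_k+\ip{p_k}{x_k-x_j}\ge\frac\mu2\|x_k-x_j\|^2+\frac{\|p_k-p_j-\mu(x_k-x_j)\|^2}{2(L-\mu)}.
\]
\end{Th}

Orthogonal sums of waves have been used for a single nonlinearity in \cite{KS,PS,PT}. Here two waves play different roles. A fast one, on which the gradient and the normal force work against each other, gains energy but violates convexity. A slow one restores convexity and spends only part of the gain.

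\begin{Lemma}\label{twowaves}
Let $\frac12\le\beta\le1$, let $N\ge6$ be an integer, and let $\sigma=4\sin^2(\pi/N)$. Put $\lambda=2\sqrt\sigma+h/\sqrt\sigma$, or $\lambda=\frac12$ if $(h,N)=(1,6)$. If
\[
\Gamma:=\delta-\frac{b\sigma}2>(4\beta-2)\lambda,
\]
then for all small $\eps$ some problem with $m=1$ and a polytope $Q\subset\R^4$ has a cycle.
\end{Lemma}
\begin{proof}
In each coordinate of $\mathbb C^2$ we place a multiple of a wave \eqref{wave} of period dividing $K$. We let that coordinate of $p_k$ be a complex multiple $q$ of the same coordinate of $g_k$. It suffices to arrange, at $\alpha=1$ and for all $j\not\equiv0\pmod K$, that
\[
A_j:=\ip{p_k}{x_k-x_{k-j}}-\frac{\|p_k-p_{k-j}\|^2}{2h}>0,\qquad
B_j:=\ip{g_k-p_k}{y_{k+1}-y_{k-j+1}}>0.
\]
Indeed, these are finitely many strict inequalities and $T$ is continuous in $\alpha$. So for small $\eps$, Theorem \ref{interp} with $\varphi_k=0$ gives $f\in\mathcal S^1_{\eps^2,h}$ with $\nabla f(x_k)=p_k$. Moreover $g_k-p_k$ is normal at $y_{k+1}$ to the convex hull $Q$ of all the $y_k$. Thus $y_{k+1}=\Pi_Q(x_k-p_k)$.

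At $\alpha=1$ we have $T=(1+\beta w)/|w|^2$. Write $X_j(c)=\re[c(1-z^{-j})]$. A wave of amplitude one contributes $X_j(c_A)$ to $A_j$ and $X_j(c_B)$ to $B_j$, where
\[
c_A=\bar qT-|q|^2/h,\qquad c_B=(1-\bar q)(T-1).
\]

\textit{The fast wave.} Take $z=e^{2\pi\ii/N}$, amplitude one and $\bar q=h/w$. Then
\[
\sigma c_A=h(1/w-b),\qquad\sigma c_B=(1-h/w)(1+\beta w-\sigma),
\]
and $X_1(c_A)+X_1(c_B)=\re[(T-1)w]+h/2=\Gamma$. We claim that
\begin{equation}\label{semiconvex}
X_j(c)\ge jX_1(c)-\lambda j(j-1)\qquad(j\in\mathbb Z,\ c\in\{c_A,c_B\}).
\end{equation}
For any $c$, the second differences of $X_j(c)$ are bounded by $\sigma|c|$. Hence \eqref{semiconvex} holds with $\sigma|c|/2$ in place of $\lambda$. When $(h,N)=(1,6)$ we have $|c_A|\le1$ and $|c_B|=\beta$, and the claim follows. In general, as $\sigma\le1$,
\[
\tfrac12\sigma|c_A|\le h/\sqrt\sigma,\qquad\tfrac12\sigma|c_B-1/\sigma|\le\sqrt\sigma+h/\sqrt\sigma.
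\]
It remains to treat $c=1/\sigma$, for which $X_j\ge0$, $X_1=\frac12$, and the second differences are $\cos(2\pi j/N)$. So $X_j-j/2\ge0$ when $j-1\le N/4$. For larger $j$ we have $X_j-j/2\ge-\frac2Nj(j-1)\ge-\sqrt\sigma\,j(j-1)$. This proves \eqref{semiconvex}.

\textit{The slow wave.} Define $\eta>0$ by $4\beta(\lambda+\eta)=\Gamma+2\lambda$. Take $\theta=2\pi/K$ with $K$ a multiple of $N$, amplitude $2\sqrt{\lambda+\eta}$, and $q=\frac12+\ii\nu\theta$ with $\nu\in\R$. As $K\to\infty$,
\[
c_A,\ c_B=\frac1{2\theta^2}+\frac\ii\theta\Big(\frac\beta2\mp\nu\Big)+O(1).
\]
For fixed $j$, the contributions to $A_j$ and $B_j$ therefore tend to $(\lambda+\eta)\big(j^2-(2\beta\mp4\nu)j\big)$. The two linear coefficients can be any pair with sum $-\Gamma-2\lambda$. We choose them to be $-X_1(c_A)-\lambda$ and $-X_1(c_B)-\lambda$, computed from the fast wave. By \eqref{semiconvex}, the limits of $A_j$ and $B_j$ are then at least $\eta j^2$.

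For $|j|\le K/2$ we have $1-\cos j\theta\ge2j^2\theta^2/\pi^2$, while the fast contributions are bounded. So $A_j,B_j\ge c'j^2-C'(|j|+1)$ with $c',C'>0$ independent of large $K$. This handles all but finitely many $j$, and the limits handle the rest.
\end{proof}

\subsection{The Standard Start}
\begin{Lemma}\label{launch}
Let $\beta\ge\frac12$ and let $(x_k)$ be a cycle of a problem in $\R^n$. Then some problem in $\R^{n+1}$ with the same $m$ has an orbit with standard start whose first $n$ coordinates equal $x_k$ for all $k\ge1$.
\end{Lemma}
\begin{proof}
We may replace $Q$ by the convex hull of the $y_k$. Put
\[
\hat g=-v_1/(\alpha+b),\qquad\hat x=x_1+(1+\alpha)\hat g,\qquad\hat y=\hat x-\hat g.
\]
A standard start at $\hat x$ with gradient mapping $\hat g$ produces exactly the state $(x_1,v_1)$. Choose a subgradient $p$ of $\ell(\hat x;\cdot)$ at $\hat y$, and let $\nu=\max_{u\in Q}\ip{\hat g-p}{u-\hat y}$. For a large number $t_0$, set $\tau=(1-\eps^2)t_0-1-\nu$ and
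\[
\tilde f_i(x,t)=f_i(x)+\tfrac12\eps^2t^2+\tau t,\qquad\tilde Q=\operatorname{conv}\big((Q\times\{0\})\cup\{(\hat y,1)\}\big).
\]
The vector $(\hat g-p,\nu)$ is normal to $\tilde Q$ at $(\hat y,1)$. Hence the solution of \eqref{mapping} at $(\hat x,t_0)$ is $(\hat y,1)$.

We claim that the later solutions are $(y_{k+1},0)$. The corresponding last coordinates of the orbit are
\[
t_1=1+\alpha-\alpha t_0,\qquad t_2=\alpha b(t_1-t_0)-\alpha\beta,\qquad t_{k+1}=\alpha b(t_k-t_{k-1})\quad(k\ge2).
\]
Since $\alpha b\le\frac12$, we have $|t_k|\le\frac{1+\alpha}2t_0+2$ for all $k\ge1$. On the cycle, $g_k$ is a subgradient of $\ell(x_k;\cdot)$ at $y_{k+1}$ plus a normal vector $n_k$ of $Q$ there, and we may take $n_k$ periodic. The claim follows by induction if $(n_k,(1-\eps^2)t_k-\tau)$ is normal to $\tilde Q$ at $(y_{k+1},0)$, that is, if
\[
\ip{n_k}{\hat y-y_{k+1}}\le(1-\eps^2)(t_0-t_k)-1-\nu.
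\]
This holds for all $k\ge1$ once $t_0$ is large.
\end{proof}

\section{Convergence Rate of the Discrete Method}
\subsection{Discrete Energy Functional}
Translate so that $x^*=0$, and write $\Phi_k=F(y_k)-F(0)$ and $R_k^2=\|x_k\|^2+\|x_{k-1}\|^2$. For $k\ge1$ define
\begin{equation}\label{energy}
\E_k=\Phi_k+\frac{\|v_k+\eps x_k\|^2}{2(1+b\eps)}+\frac b2\|g_{k-1}\|^2 .
\end{equation}
At $b=0$ this is the usual energy of NAG-SC. Lemma \ref{descent} with $u=0$ gives $\Phi_{k+1}+\frac12\|g_k\|^2\le\ip{g_k}{x_k}$. Therefore, with an absolute $C$,
\begin{equation}\label{upper}
\|g_k\|\le2\|x_k\|,\qquad\E_k\le CR_k^2.
\end{equation}
In the other direction, strong convexity gives $\eps^2\|y_k\|^2\le2\Phi_k$, and $(1+\eps)v_k=(v_k+\eps x_k)-\eps y_k-\eps bg_{k-1}$. Hence
\begin{equation}\label{lower}
\|v_k\|^2+\|x_k-y_k\|^2+\eps^2\|x_k\|^2\le C\E_k.
\end{equation}

\subsection{Lemmata}
\begin{Lemma}\label{decay}
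For every orbit and every $\beta\in[0,1]$,
\[
\E_{k+1}\le(1-\eps)\E_k+\delta\|g_k\|^2-(1-\eps)\frac b2\|g_k-g_{k-1}\|^2.
\]
\end{Lemma}
\begin{proof}
Let $\xi=(1-\eps)v_k+\eps x_k$. Apply Lemma \ref{descent} at $x_k$ with $u=y_k$ and with $u=0$, and add with weights $1-\eps$ and $\eps$. By \eqref{phase},
\[
\Phi_{k+1}\le(1-\eps)\Phi_k+\ip{g_k}{\xi}+(1-\eps)b\ip{g_k}{g_{k-1}}-\Big(1-\frac h2\Big)\|g_k\|^2-\frac{\eps^3}2\|x_k\|^2.
\]
Since $\alpha(1+\eps)=1-\eps$, \eqref{phase} also gives $v_{k+1}+\eps x_{k+1}=\xi-(1+b\eps)g_k$. Now $\xi=(1-\eps)(v_k+\eps x_k)+\eps(\eps x_k)$, so convexity of the squared norm yields
\[
\frac{\|v_{k+1}+\eps x_{k+1}\|^2}{2(1+b\eps)}\le(1-\eps)\frac{\|v_k+\eps x_k\|^2}{2(1+b\eps)}+\frac{\eps^3}2\|x_k\|^2-\ip{g_k}{\xi}+\frac{1+b\eps}2\|g_k\|^2.
\]
Add the two inequalities and the term $\frac b2\|g_k\|^2$, and use $2\ip{g_k}{g_{k-1}}=\|g_k\|^2+\|g_{k-1}\|^2-\|g_k-g_{k-1}\|^2$. The total coefficient of $\|g_k\|^2$ is $b-\frac{1-h}2=\delta$.
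\end{proof}

Slightly below $\beta_c$, friction can absorb the term $\delta\|g_k\|^2$.

\begin{Lemma}\label{window}
Let $0<\varrho<1$. There are $c,C,\eps_0>0$, depending only on $\varrho$, such that $\E_k\le C(1-c\eps)^{k-1}\E_1$ whenever $\eps\le\eps_0$ and $0\le\delta\le2\varrho\sqrt{\eps b}$.
\end{Lemma}
\begin{proof}
Let $H_k=\Phi_k+\frac{\|v_k\|^2}{2\alpha\bar\alpha}+\frac b2\|g_{k-1}\|^2$. Note that $\frac{1-\alpha^2}{2\alpha\bar\alpha}\ge2\eps$. Lemma \ref{descent} with $u=y_k$ and \eqref{phase} give
\begin{gather*}
H_{k+1}-H_k\le-2\eps\|v_k\|^2+\Big(\delta+\frac{b\gamma}{2\alpha}\Big)\|g_k\|^2-\frac b2\|g_k-g_{k-1}\|^2,\\
\ip{g_k}{v_{k+1}}-\ip{g_{k-1}}{v_k}=\ip{g_k-g_{k-1}}{v_k}-\gamma\ip{g_k}{v_k}-\bar\alpha\|g_k\|^2.
\end{gather*}
Put $\kappa=(1+\varrho)\sqrt{\eps b}$, $t=(1-\varrho)/4$ and $\mathcal V_k=H_k+t\E_k+\kappa\ip{g_{k-1}}{v_k}$. The last term is at most $2\sqrt\eps H_k$ in absolute value. So by \eqref{lower}, $t\E_k\le\mathcal V_k\le C\E_k$ for $\eps\le\frac14$. Using
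\[
\kappa\ip{g_k-g_{k-1}}{v_k}\le\frac b2\|g_k-g_{k-1}\|^2+\frac{(1+\varrho)^2\eps}2\|v_k\|^2,
\]
the bound $2|\ip{g_k}{v_k}|\le\|g_k\|^2+\|v_k\|^2$, and Lemma \ref{decay}, we obtain
\begin{align*}
\mathcal V_{k+1}-\mathcal V_k\le-t\eps\E_k&-\eps\Big(2-\frac{(1+\varrho)^2}2+O(\sqrt\eps)\Big)\|v_k\|^2\\
&-\sqrt{\eps b}\,\big(1+\varrho-2\varrho(1+t)+O(\sqrt\eps)\big)\|g_k\|^2 .
\end{align*}
Both brackets are positive for small $\eps$. Hence $\mathcal V_{k+1}\le(1-c\eps)\mathcal V_k$.
\end{proof}

For the rest of this subsection $m=1$ and $f=f_1$. Then there are further inequalities, which link distant steps. We add them with weights, in the manner of Zames and Falb \cite{ZF}, and close the argument by continuation in $\beta$, as in Megretski and Rantzer \cite{MR}.

Let $\Lambda_J(z)=\sum_{l=0}^{J-1}(J-l)z^l$. Call $(P_1,P_2)$ \textit{admissible} if $P_1(z^{-1})$ and $P_2(z)$ are finite nonnegative combinations of the $\Lambda_J(z)$ and $P_1(1)=P_2(1)$. Then $W=(P_1-P_2)/w$ is a Laurent polynomial. On $|z|=1$ we set
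\[
M=W(1+\beta w)+P_2\bar w,\qquad S=hM+P_2(1+\beta w-\sigma),\qquad\Psi=\frac{b\sigma}4-\re S-4h|M|^2 .
\]

\begin{Lemma}\label{multiplier}
Suppose an admissible pair satisfies $\Psi>\delta$ for all $|z|=1$ and all $\beta\in[\beta_0,\beta_c]$. Put $\rho=1-\eps/2$. Then for small $\eps$ and all these $\beta$, every orbit satisfies $\E_k\le C\rho^k\E_1$, where $C$ does not depend on $\eps$ or on the problem.
\end{Lemma}
\begin{proof}
Constants may depend on $h$, $\beta_0$ and the pair. Write $Da_k=a_{k+1}-a_k$, and let
\[
p_k=\nabla f(x_k),\qquad n_k=g_k-p_k,\qquad u_k=Dx_k,\qquad r_k=Dp_k+hg_k.
\]
The map $G$ is $2$-Lipschitz, and Lemma \ref{descent} with $x=u=y_k$ gives $\|G(y_k)\|^2\le2\Phi_k$. With \eqref{lower}, \eqref{phase} and Lemma \ref{decay}, this shows that $g_k,u_k,r_k=O(\sqrt{\E_k})$ and $\E_{k+1}\le C\E_k$.

\textit{Step 1: the slack in Lemma \ref{decay}.} Let $U_k$ and $V_k$ be the slacks in the two inequalities \eqref{two} for $x=x_k$ and $u=y_k$. We may subtract $U_k+(1-\eps)V_k$ from the right side of Lemma \ref{decay}. These slacks are Bregman divergences of $\frac h2\|\cdot\|^2-f$ and $f-\frac{\eps^2}2\|\cdot\|^2$, which are convex with $h$-Lipschitz gradients. Therefore
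\begin{align*}
2hU_k&\ge\|p_k-hg_k-\nabla f(y_{k+1})\|^2,\\
2hV_{k+1}&\ge\|p_{k+1}-\nabla f(y_{k+1})-\eps^2(x_{k+1}-y_{k+1})\|^2,
\end{align*}
and so $U_k+V_{k+1}\ge\|r_k\|^2/(6h)-C\eps^4\E_k$.

Assume for now that $\Sigma=\sum_{k\ge1}\rho^{-k}\E_k$ is finite. For a sequence $a$, let $\tilde a_k=\rho^{-k/2}a_k$ if $k\ge1$ and $\tilde a_k=0$ otherwise. We work in $\ell^2(\mathbb Z;\R^n)$, where $z$ acts as the forward shift and $\bar w=1-z$ is the adjoint of $w$. Let $\mathcal N$ denote any quantity of size
\[
O\Big(\E_1+\eps^2\Sigma+\big(\sqrt{\E_1}+\eps\sqrt\Sigma\big)\big(\|\tilde g\|+\|\tilde r\|\big)\Big).
\]
For $a\in\{g,r\}$, $a'\in\{g,u\}$ and fixed $i,j\ge0$, we have
\begin{equation}\label{shift}
\sum_{k\ge1}\rho^{-k}\ip{a_{k+j}}{a'_{k+i}}=\ip{\tilde a}{z^{i-j}\tilde a'}+\mathcal N,
\end{equation}
because the weights differ by a factor $1+O(\eps)$ and the missing initial terms are $O(\E_1)$. Summing the strengthened Lemma \ref{decay} with weights $\rho^{-k}$ gives, for small $\eps$,
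\begin{equation}\label{summed}
\frac\eps2\Sigma+\frac b4\|w\tilde g\|^2+\frac1{8h}\|\tilde r\|^2\le\delta\|\tilde g\|^2+\mathcal N.
\end{equation}

\textit{Step 2: distant steps.} Since $f$ is convex and $n_k$ is normal to $Q$ at $y_{k+1}$,
\begin{align*}
\sum_{0\le i\le j<J}\ip{Dp_{k+j}}{u_{k+i}}&=\ip{p_{k+J}}{x_{k+J}-x_k}-\sum_{0\le i<J}\ip{p_{k+i}}{u_{k+i}}\ge0,\\
\sum_{0\le j\le i<J}\ip{Dn_{k+j}}{Dy_{k+i+1}}&=\ip{n_k}{y_{k+1}-y_{k+J+1}}+\sum_{0\le i<J}\ip{n_{k+i+1}}{Dy_{k+i+1}}\ge0.
\end{align*}
Here $Dy_{k+1}=u_k-Dg_k$. Sum over $k$ using \eqref{shift}, and then over $J$ with the coefficients of $P_1$ and $P_2$. With $\chi=\tilde r-h\tilde g$, we get
\[
0\le\ip{\chi}{P_1\tilde u}-\ip{\bar w\tilde g+\chi}{P_2(\tilde u+\bar w\tilde g)}+\mathcal N.
\]
As $P_1-P_2=Ww$, the sequence $\tilde u$ enters only through $w\tilde u$. By \eqref{method},
\[
u_k-u_{k-1}=-\gamma u_{k-1}-g_k-\alpha\beta(g_k-g_{k-1}),
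\]
so $\|w\tilde u+(1+\beta w)\tilde g\|=O(\sqrt{\E_1}+\eps\sqrt\Sigma)$. Substituting,
\[
0\le-\ip{\tilde r}{M\tilde g}+\ip{\tilde g}{S\tilde g}+\mathcal N\le\frac{\|\tilde r\|^2}{16h}+4h\|M\tilde g\|^2+\ip{\tilde g}{S\tilde g}+\mathcal N.
\]
Add this to \eqref{summed}. By Parseval's identity,
\[
\frac\eps2\Sigma+\min(\Psi-\delta)\,\|\tilde g\|^2+\frac{\|\tilde r\|^2}{16h}\le\mathcal N.
\]
For small $\eps$, Young's inequality now gives
\begin{equation}\label{apriori}
\eps\Sigma+\|\tilde g\|^2\le C\E_1.
\end{equation}
Since $\E_{k+1}\le\rho\E_k+\delta\|g_k\|^2$, it follows that $\E_k\le C\rho^k\E_1$.

\textit{Step 3: finiteness of $\Sigma$.} Fix $\eps$, and call $\beta\in[\beta_0,\beta_c]$ good if $\Sigma<\infty$ for all orbits of all problems. By Lemma \ref{decay}, $\beta_c$ is good. If $\beta$ is good, then \eqref{apriori}, \eqref{upper} and \eqref{lower} give $\sum_k\rho^{-k}R_k^2\le C_\eps R_1^2$, with $C_\eps$ independent of $\beta$. So there is an $N$, independent of $\beta$, such that every orbit has $R_k^2\le\frac14\rho^kR_1^2$ for some $2\le k\le N$.

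Since $G$ is $2$-Lipschitz and $G(0)=0$, replacing $\beta$ by $\beta'$ moves the first $N$ iterates by at most $C_N|\beta-\beta'|R_1$. Hence there is a fixed $\eta>0$ such that, if $|\beta-\beta'|\le\eta$, every $\beta'$-orbit has $R_k^2\le\frac12\rho^kR_1^2$ for some $2\le k\le N$. Restarting at that time and repeating shows that $\beta'$ is good. Finitely many steps of length $\eta$ cover $[\beta_0,\beta_c]$.
\end{proof}

\begin{Lemma}\label{choice}
If $h<1$, the hypothesis of Lemma \ref{multiplier} holds whenever $0\le\beta_c-\beta_0<(1-h)h^{4/3}/4000$. If $h=1$, it holds for some $\beta_0<1$.
\end{Lemma}
\begin{proof}
For $a>0$ and $r=1/(1+a)$ we have
\[
\frac a{a+\bar w}=(1-r)\sum_{l\ge0}r^lz^l=(1-r)^3\sum_{J\ge1}r^{J-1}\Lambda_J(z).
\]
The partial sums, normalized to equal $1$ at $z=1$, converge in $C^1$ on the circle. The required inequality is strict, so we may check it with these rational functions in place of finite combinations. We use the identity
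\begin{equation}\label{S}
S=hW+h\beta P_1+P_2\big(1-h\beta-bw-(1-h)\bar w\big)
\end{equation}
and the following bounds, where $|a+w|^2=a^2+(1+a)\sigma$:
\begin{equation}\label{real}
\frac1{1+a}\Big(\frac12+\frac a{|a+w|^2}\Big)\le\re\frac1{a+w}=\frac{a+\sigma/2}{|a+w|^2}\le\frac12+\frac a{|a+w|^2}.
\end{equation}

For $h=1$, take $P_1=ta/(a+w)$ with $a=\frac12$, and $P_2=t$. At $\beta=1$ we have $S=-t(1-a)/(a+w)$, so $\re S\le-t/6$, while $M=O(t)$. Thus $\Psi>0$ for a small $t>0$. By continuity, $\Psi>\delta$ for $\beta$ near $1$.

For $h<1$, take
\[
a_1=\frac{h^{2/3}}8,\qquad a_2=\frac{h(1-h)}8,\qquad t=\frac{a_2}{400},\qquad P_1=\frac{ta_1}{a_1+w},\qquad P_2=\frac{ta_2}{a_2+\bar w},
\]
and put $D_i=|a_i+w|^2$, so that $D_2\le D_1$. Then
\[
\frac Wt=-\frac1{a_1+w}-\frac z{a_2+\bar w}=1-\frac1{a_1+w}-\frac{1+a_2}{a_2+\bar w}.
\]
It follows that $|M|\le7t/\sqrt{D_2}$, and hence $4h|M|^2\le tha_2/(2D_2)$. By \eqref{S} and \eqref{real},
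\[
\frac{\re S}t\le ha_1-\frac{ha_1}{2D_1}-\frac{ha_2}{D_2}+\frac{a_2^2}{D_2}+3a_2.
\]
Since $a_2\le h/2$ and $ha_1+3a_2\le h/2$, we conclude that
\[
\Psi\ge\frac{b\sigma}4+\frac{th}2\Big(\frac{a_1}{D_1}-1\Big).
\]
If $\sigma\le a_1^2$, then $D_1\le3a_1^2$ and $\Psi\ge th/(10a_1)=(1-h)h^{4/3}/4000$. If $\sigma\ge a_1^2$, we use $b\ge(1-h)/2$ to get $\Psi\ge(1-h)(h^{4/3}/512-h^2/6400)$, which is larger.
\end{proof}

\subsection{Proof of Main Results}
\begin{proof}[Proof of Theorem \ref{Main}]
Part (i) follows from Lemma \ref{decay} and \eqref{upper}, since $\delta\le0$ and $\Phi_k\le\E_k$.

For (ii) with $h<1$, fix $K$ with $\sigma\le\min\{\sigma_0,\delta\}$. Lemma \ref{polygon} then applies for all small $\gamma$ and $\eps$. If $h=1$, use the same construction with some $h'<1$ such that $\beta<(1+h')/2$, noting that $\mathcal S^1_{\eps^2,h'}\subset\mathcal S^1_{\eps^2,1}$.

We turn to (iii). If $0\le\delta\le(1-\eta)\Delta$, then $\delta\le2\sqrt{1-\eta}\sqrt{\eps b}$. This follows from $b\ge(1-h)/2$ when $h<1$, and from $b=\delta$ when $h=1$. So Lemma \ref{window} gives \eqref{rate}.

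Now let $\delta\ge(1+\eta)\Delta$, and recall that $\gamma=2\eps/(1+\eps)$. If $h<1$, choose $K$ so that $\sigma\sim\sqrt{8\eps/(1-h)}$ as $\eps\to0$. Then
\[
\frac{b\sigma}2+\frac\gamma\sigma+C(\gamma+\eps)=(1+o(1))\Delta+\frac{\delta\sigma}2\le\delta
\]
for small $\eps$, and Lemma \ref{polygon} applies. If $h=1$, then $b=\delta\ge4(1+\eta)\eps$. Lemma \ref{hexagon} covers $b\le b_0$. The range $b\ge b_0$ is covered by the case just proved, with $h'=1-b_0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Projected}]
Part (i) and the bounds on $\beta_+$ follow from Lemmas \ref{multiplier} and \ref{choice}, together with Theorem \ref{Main}(i).

For (ii), choose $N\ge6$ with $\frac12h^{2/3}\le\sqrt\sigma\le h^{2/3}$. For $\frac12\le\beta\le\beta_c$ we have $b\le\frac12$ and $4\beta-2\le2h$, so
\[
\frac{b\sigma}2+(4\beta-2)\lambda\le\frac\sigma4+4h\sqrt\sigma+\frac{2h^2}{\sqrt\sigma}<9h^{4/3}.
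\]
Thus Lemma \ref{twowaves} gives cycles for $\frac12\le\beta\le\beta_c-9h^{4/3}$. We may also apply this with any smaller $h'$ in place of $h$. As $h'/2>9h'^{4/3}$ for small $h'$, we can always take $\beta_->\frac12$. For $(h,N)=(1,6)$, the condition of Lemma \ref{twowaves} reads $(1-\beta)/2>2\beta-1$, that is, $\beta<3/5$. Finally, $\beta_-\le\beta_+$ because a cycle contradicts \eqref{rate}.
\end{proof}

\begin{Rem}[Other momentum coefficients]
For fixed $h$ and $\beta<\beta_c$, no choice of $\alpha\in[0,1)$ restores acceleration on \eqref{problem}. The proof of Theorem \ref{Main}(ii) gives a cycle whenever $1-\alpha$ and $\eps$ are below a constant $\gamma_0(h,\beta)$. If instead $1-\alpha\ge\gamma_0$, consider $f(x)=\eps^2x^2/2$. Its characteristic polynomial $(r-1)(r-\alpha)+\eps^2((1+\alpha\beta)r-\alpha\beta)$ changes sign on $[1-4\eps^2/\gamma_0,1]$ for small $\eps$. The rate is then no better than $1-O(\mu/L)$.
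\end{Rem}

\begin{Rem}[The step size]
Read for fixed $\beta\in(\frac12,1)$, Theorem \ref{Main} says that among steps $s\le1/L$, acceleration on \eqref{problem} holds exactly when $s\le(2\beta-1)/L$. The same bound is sharp for NAG-SC itself. Lemma \ref{hexagon} allows $h$ slightly above $1$, and with $\beta=1$ it gives a cycle for small $\eps$. By inclusion of the function classes, the same is true for every $h>1$. So Nesterov's restriction $s\le1/L$ is necessary for a maximum of six functions in the plane, although one smooth function without constraints allows every fixed $sL<4/3$ \cite{PT}.
\end{Rem}

\end{document}
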